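# Maliciously Secure Robustness Verification with Near-Linear Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

To certify a private neural network on a private input, a verifier must run inside a secure computation. SecureCROWN (Song et al., 2026) does this for semi-honest parties. For depth $L$ and width $d$, it uses $O(L^2)$ rounds, $O(L^2d^2)$ words of communication and $O(L^2d^3)$ operations, and the soundness of its fixed-point certificates is left open.

We present SweepCROWN, which is secure against malicious parties, uses $O(L)$ rounds, and returns provably sound certificates. At full precision it evaluates the same relaxation as SecureCROWN. If intermediate intervals may be widened by any fixed factor $1+\gamma$, communication falls to $\tilde O(Ld^2)$, nearly the size of the model, and computation falls to $\tilde O(Ld^2\min\{L,d\})$. A variant needs no dealer, has constant round complexity, and costs $\tilde O(Ld^2\min\{L,d\}^{0.38})$. Under the Orthogonal Vectors conjecture, such a tolerance is necessary for computation that is subquadratic in depth.

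## 1 Introduction

Neural networks increasingly support decisions in which a small input perturbation must not change the outcome. Linear bound propagation (LBP) certifies this property, but it needs both the weights and the input. These often belong to different parties, neither of which may disclose them.

Song et al. (2026) formulated the task as secure two-party computation with a trusted dealer. Their main theorem gives semi-honest security for a protocol that makes one backward pass per layer. They leave two problems for future work: a specialized maliciously secure protocol, and a provably sound treatment of perturbed slopes. Their communication also exceeds the size of the model by a factor of $L$.

The cost is the hardest of these limitations to remove, because LBP takes an absolute value for every pair of neurons in different layers. Random projections can estimate the resulting sums, but two obstacles arise. *(i) Adaptivity:* estimates determine slopes, and slopes determine the vectors estimated next. *(ii) Amplified rounding:* later weights can magnify a rounding error exponentially.

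SweepCROWN addresses both obstacles in a single forward sweep. Our contributions are:

1. a maliciously secure $O(L)$-round protocol whose certificates are sound with no assumption on weight norms or overflow;
2. a sketching scheme that remains valid under adaptivity and, for fixed $\gamma$, saves a factor $\max\{L,d\}$ in computation and $L$ in communication, up to factors polynomial in the word length and security parameter;
3. error bounds that account for changes in the slopes, and a conditional lower bound showing that the computational saving in depth is impossible at full precision.

## 2 Related Work

The relaxation in SecureCROWN is the equal-slope case of CROWN (Zhang et al., 2018), known as Fast-Lin (Weng et al., 2018). Its forward description by zonotopes is known (Singh et al., 2018), and it is the reason our round complexity is linear. Absorbing rounding errors into noise symbols comes from affine arithmetic (de Figueiredo and Stolfi, 2004).

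The closest algorithmic work is that of Wong et al. (2018). They estimate the norms in LBP with Cauchy projections (Indyk, 2006; Li et al., 2007) and discuss high-probability bounds. The idea of saving a factor of the width this way is theirs. Their method carries one projection per source layer, so it remains quadratic in depth. Moreover, once a projection has been used to choose slopes, tail bounds for a fixed vector no longer apply to it directly.

We handle this dependence by adapting sketch switching (Ben-Eliezer et al., 2020), and by combining a dyadic decomposition (Bentley and Saxe, 1980) with sketches that are accurate on a whole subspace (Backurs et al., 2015).

On the cryptographic side, PANDA (Zhong et al., 2026) proves CROWN certificates in zero knowledge. Its query point is public, its prover takes $O(L^2d^3)$ time, and it treats quantization by a heuristic assumption. Garbling or fully homomorphic encryption can reduce interaction generically, but must still evaluate the verifier's circuit, which is what we shrink. Our building blocks are standard: authenticated shares (Bendlin et al., 2011; Damgård et al., 2012) and function secret sharing (Boyle et al., 2021; Gupta et al., 2025).

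## 3 Preliminaries

### 3.1 Local Robustness Verification

Consider a fully connected ReLU network with weights $W_l$, biases $b_l$, depth $L\ge2$ and widths $d_0,\dots,d_L\le d$, where $d\ge 2$. We multiply the last layer by a vector $\mathbf d\in\{-1,0,1\}^{d_L}$, normally the difference of two class indicators, to obtain a scalar margin $f$. The goal is a lower bound on
$$f_{\min}=\min_{\|x-x_0\|_\infty\le\epsilon}f(x).$$

**Linear Relaxation.** For an interval $[c-R,c+R]$ with $R>0$, put
$$\alpha^*(c,R)=\min\Big\{1,\max\Big\{0,\frac{c+R}{2R}\Big\}\Big\},\qquad \mu^*(c,R)=\frac{\max\{0,R^2-c^2\}}{4R}.$$
On this interval, $\alpha^*z\le\mathrm{ReLU}(z)\le\alpha^*z+2\mu^*$. For $R=0$, set $\alpha^*=\mathbb I[c\ge0]$ and $\mu^*=0$.

**Linear Bound Propagation.** Given vectors $\alpha_l\in[0,1]^{d_l}$ and $\mu_l\ge0$, define affine forms in symbols $\eta_t\in[-1,1]^{d_t}$ by
$$h_0=x_0+\epsilon\eta_0,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\alpha_l\odot z_l+\mu_l\odot(1+\eta_l).$$
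Let $\mu_0=\epsilon\mathbf 1$, $D_l=\mathrm{diag}(\alpha_l)$ and $A_{l,t}=W_lD_{l-1}W_{l-1}\cdots D_{t+1}W_{t+1}$. The *center* $c_l$ is the constant term of $z_l$. The *radius* of neuron $(l,i)$ is
$$r_{l,i}=\sum_{t<l}\sum_j|(A_{l,t})_{ij}|\,\mu_{t,j}.\tag{1}$$

The *exact run* chooses $(\alpha,\mu)=(\alpha^*(c,r),\mu^*(c,r))$ at each neuron. We mark its quantities with $\circ$. Its value $f^\circ=c_L^\circ-r_L^\circ$ is the bound targeted by SecureCROWN. Indeed, a backward pass adds the intercept $2\mu\min\{A,0\}=\mu A-\mu|A|$ for each coefficient $A$, and these are exactly its contributions to $c$ and $-r$.

### 3.2 Secure Computation Primitives

We work in $\mathbb F_p$ for a $w$-bit prime $p$, with computational security parameter $\lambda$.

**Authenticated Sharing.** Party $P_i$ holds a uniform key $\Delta_i\in\mathbb F_p$. We write $[\![x]\!]$ for an additive sharing of $(x,\Delta_0x,\Delta_1x)$. Given $[\![1]\!]$, affine operations are local. To open $x$ to $P_i$, the other party sends its shares of $x$ and $\Delta_ix$. Party $P_i$ aborts unless the reconstructed values are consistent with $\Delta_i$.

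**Function Secret Sharing.** We use the distributed comparison function (DCF) of Boyle et al. (2021), which exists given a pseudorandom generator. For a $w$-bit threshold $a$ and payload $g\in\mathbb F_p^3$, it produces two keys of $O(w(\lambda+w))$ bits. Their evaluations at any public $u$ sum to $g\cdot\mathbb I[u<a]$. Either key alone is computationally indistinguishable from a key simulated without $a$ and $g$. The payload $(1,\Delta_0,\Delta_1)$ therefore yields $[\![\mathbb I[u<a]]\!]$ without interaction.

## 4 Problem Formulation

**System Setup.** The model owner $P_0$ holds the weights and biases. The data owner $P_1$ holds $(x_0,\epsilon,\mathbf d)$. The architecture is public, as are a precision $k$, a statistical parameter $s$, and a tolerance $\gamma\in\{1,\frac12,\frac14,\dots\}$. Put $\tau=2^{-k}$. Inputs are *well formed* if $\epsilon\ge0$, the entries of $\mathbf d$ lie in $\{-1,0,1\}$, and all numbers are multiples of $\tau$ of magnitude at most $2^k$. The word length is
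$$w=\Theta\big(k+s+\log(Ld/\gamma)\big),$$
and $\tilde O$ hides factors polynomial in $w$ and $\lambda$.

**Threat Model.** One statically corrupted party may deviate arbitrarily. As in SecureCROWN, an honest dealer $\mathcal D$ supplies input-independent randomness. Corollary 6.2 removes the dealer.

**Problem Statement.** The data owner should learn the value of a run of LBP in which every step is nearly exact.

**Definition 1 ($\gamma$-run).** A $\gamma$-run assigns a number $R>0$ to each neuron, and parameters $(\alpha,\mu)$ to each hidden neuron, such that the following hold. Here $c$ and $r$ are the true center and radius determined by the earlier parameters of the same run.

- (a) $r\le R\le(1+\gamma)r+\tau$.
- (b) $\alpha\in[0,1]$ and $R\,|\alpha-\alpha^*(c,R)|\le\tau$, with $\alpha=\alpha^*(c,R)$ if $|c|\ge R$.
- (c) $\tau\le\mu-\mu^*(c,R)\le2\tau$.

Its *value* is $\hat f=c_L-R_L$.

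By *full precision* we mean $\gamma=2^{-2k}$. In that case $R-r\le2\tau$ whenever $r\le2^k$.

**Security Definition.** The functionality $\mathcal F_{\rm sweep}$ evaluates the circuit for Algorithm 1 below with fresh hidden coins, and gives the result to $P_1$.

**Definition 2 (Malicious Security).** A protocol securely computes $\mathcal F_{\rm sweep}$ if every efficient adversary has an efficient simulator, which may choose the corrupted party's input and may abort, with the following property. The joint distribution of the adversary's view and the honest party's output can be distinguished between the real and ideal executions with advantage at most $2^{-s}+\mathrm{negl}(\lambda)$.

## 5 Methodology

### 5.1 Overview

**Challenges.** Centers cost one matrix-vector product per layer. The expense lies in (1), which has up to $Ld$ terms for each neuron.

**Our Approach.** If the $C_j$ are independent standard Cauchy variables, then $\sum_jg_jC_j$ is Cauchy with scale $\|g\|_1$. We substitute Cauchy samples for the symbols of many layers at once and carry the resulting matrix forward. A sketch is read only after all of its samples have been inserted. It is either read at one layer only, or made wide enough to be accurate in every direction. Finally, the floor $\mu\ge\tau$ lets us charge each rounding error to a term of (1) that is amplified by the same matrix.

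Set $\delta=\gamma/256$, and let $\beta$ be the largest power of two not exceeding $\gamma/(32Ld)$. We write $\lfloor\cdot\rfloor_u$ and $\lceil\cdot\rceil_u$ for rounding to multiples of $u$.

### 5.2 Sketch Plans

A sketch $q$ has $m$ columns. It receives a matrix $C_t^q\in\mathbb R^{d_t\times m}$ at each layer $t\in I_q$, and it is read at each layer $l\in J_q$.

- **Plan E (exact).** There is one sketch, with $I=[0,L)$ and $J=[1,L]$. The rows of the matrices $C_t$ are distinct standard basis vectors, one for each symbol.
- **Plan F (fresh).** For $1\le q\le L$, let $I_q=[0,q)$ and $J_q=\{q\}$. Take $m=\Theta((s+\log(Ld))/\delta^2)$.
- **Plan U (uniform).** For $1\le q\le L$, let $g$ be the largest power of two dividing $q$. Let $I_q=[q-g,q)$ and $J_q=[q,q+g)\cap[1,L]$. Take $m=\Theta((d+s+\log L)/\delta^2)$.

In plans F and U, all entries of the $C_t^q$ are independent standard Cauchy variables. The protocol uses approximations $\tilde C_t^q$ whose entries are multiples of $\beta$ (Appendix A.2). In plan E, $\tilde C=C$.

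Plans F and U have two properties that we will use. First, sketch $q$ is not read before layer $q$. Second, the sets $I_q$ with $l\in J_q$ partition $[0,l)$. In plan U, this is the partition given by the binary expansion of $l$.

Sketch $q$ is carried out of layer $t$ only when $\min I_q\le t<\max J_q$. In plan U these periods are disjoint for sketches with the same $g$. The number $M$ of columns carried at any time is therefore at most
$$M_E=Ld,\qquad M_F=O\Big(\frac{L(s+\log(Ld))}{\gamma^2}\Big),\qquad M_U=O\Big(\frac{(d+s+\log L)\log L}{\gamma^2}\Big).\tag{2}$$

### 5.3 Secure Radius Estimation

In plan E, $\mathsf{Est}(y)=\|y\|_1$. In the other plans we use an estimator that avoids sorting.

Let $\theta\ge\beta\tau$ be the least power of two for which the fraction $\varphi$ of entries with $|y_j|>\theta$ is at most $1/2$. Then
$$\mathsf{Est}(y)=\theta\,\lfloor\tan(\pi\varphi/2)\rfloor_\delta .$$
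The second factor is read from a public table indexed by $m\varphi$.

### 5.4 Secure Slope Computation

Given $c$ and $0<R\le2^k$, compute
$$\alpha=\lfloor\alpha^*(c,R)\rfloor_{\tau^2},\qquad c^+=\lceil\alpha c+\mu^*(c,R)+\tau\rceil_\tau,\qquad\mu=c^+-\alpha c.\tag{3}$$
These values satisfy Definition 1(b,c). The post-activation center $\alpha c+\mu$ equals $c^+$, so centers are computed without any error.

### 5.5 Secure Verification Protocol

**Algorithm 1 ($\Pi_{\rm Sweep}$).**

1. Return `invalid` unless the inputs are well formed. Multiply the last layer by $\mathbf d$.
2. Set $c^+\gets x_0$. Set $T^q\gets\epsilon\tilde C_0^q$ if $0\in I_q$. All other sketches start at zero.
3. For $l=1,\dots,L$:
   - (a) Set $c\gets W_lc^++b_l$, and $S^q\gets W_lT^q$ for each carried sketch.
   - (b) For each $i$, set $\hat r_i\gets\sum_{q:\,l\in J_q}\mathsf{Est}(S^q_{i,:})$ and $R_i\gets(1+\gamma/2)\hat r_i+\tau/2$.
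   - (c) If some $|c_i|+R_i>2^k$, return `overflow`. Otherwise, if $l=L$, return $c-R$.
   - (d) Compute $\alpha_l,\mu_l,c^+$ by (3).
   - (e) For each sketch carried onward, set
$$T^q\gets\big\lfloor D_lS^q+\mathbb I[l\in I_q]\,\mathrm{diag}(\mu_l)\tilde C_l^q\big\rfloor_{\beta\tau}.$$

The parties execute these steps on authenticated shares, using the gates of Appendix A. Early returns are recorded in secret flags, so the message pattern is independent of the inputs. Only the result is opened without a mask, and only to $P_1$. One further comparison restricts the result to its sign, if desired.

## 6 Theoretical Analysis

**Security.** The following is our main theorem. Its proof is in Appendices B.1–B.3.

**Theorem 6.1 (Security, Cost and Soundness).** *Assume that pseudorandom generators exist. For each plan, with $M$ as in (2):*

1. *$\Pi_{\rm Sweep}$ securely computes $\mathcal F_{\rm sweep}$ against malicious adversaries, given the dealer $\mathcal D$.*
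2. *It uses $O(L)$ rounds and $O(Ld(d+M)w)+Ld\,w^{O(1)}$ bits of communication. The dealer's material is larger by a factor $O(\lambda+w)$. The dealer and each party compute $O(L)$ matrix products of shape $d\times d\times M$ and perform $\tilde O(Ld(d+M))$ further operations.*
3. *On well-formed inputs, the following holds always under plan E, and with probability at least $1-2^{-s}$ under plans F and U. The functionality follows a $\gamma$-run. It reports `overflow` if that run reaches a neuron with $|c|+R>2^k$. Otherwise it returns the run's value, which satisfies $\hat f\le f_{\min}$.*

**Complexity.** For fixed $\gamma$, the better of plans F and U has $M=\tilde O(\min\{L,d\})$.

**Corollary 6.2.** *Fix $\gamma$ and put $n=\min\{L,d\}$. Guarantees 1 and 3 can be achieved in either of two ways:*

- *with a dealer, in $O(L)$ rounds, with $\tilde O(Ld^2)$ communication and preprocessing, and with $\tilde O(Ld^2n)$ computation using schoolbook matrix multiplication;*
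- *without a dealer, in the oblivious-transfer hybrid model, in $O(1)$ rounds, with $\tilde O(Ld^2n^{0.38})$ communication and computation.*

The table omits factors polynomial in $w$ and $\lambda$. Only its last row uses fast matrix multiplication.

| Protocol | Adversary | Dealer | Rounds | Communication | Computation | Soundness error |
|---|---|---|---|---|---|---|
| SecureCROWN | semi-honest | yes | $L^2$ | $L^2d^2$ | $L^2d^3$ | not established |
| Ours, full precision | malicious | yes | $L$ | $L^2d^2$ | $L^2d^3$ | $0$ |
| Ours, fixed $\gamma$ | malicious | yes | $L$ | $Ld^2$ | $Ld^2n$ | $2^{-s}$ |
| Ours, fixed $\gamma$ | malicious | no | $1$ | $Ld^2n^{0.38}$ | $Ld^2n^{0.38}$ | $2^{-s}$ |

**Error Analysis.** Soundness does not depend on the conditioning of the network, but closeness to $f^\circ$ does. Let $\rho=\max_l\|W_l\|_\infty$, taken after the last layer is multiplied by $\mathbf d$.

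For each neuron put $\bar r=r^\circ+\tau/\gamma$. Set $\omega=\bar r$ if $|c^\circ|<2\bar r$, and $\omega=\tau/\gamma$ otherwise. Let $\kappa\ge1$ be the least number such that
$$\sum_{1\le t<l}\sum_j|(A^\circ_{l,t})_{ij}|\,\omega_{t,j}\le\kappa\,\bar r_{l,i}\quad\text{for all }l,i.$$
Thus $\kappa$ measures the influence of unstable and nearly unstable neurons, relative to the radii they feed.

**Theorem 6.3 (Fidelity).** *Every $\gamma$-run with largest radius $r_{\max}$ satisfies*
$$|\hat f-f^\circ|\le(\gamma r_{\max}+4\tau)\sum_{i=0}^{L-1}(2\rho)^i.$$
*If $(13\kappa)^L\gamma\le1$, it also satisfies $|\hat f-f^\circ|\le(13\kappa)^L(\gamma r_L^\circ+\tau)$.*

The proof is in Appendix B.4. At full precision and without overflow, the factor $\gamma r_{\max}+4\tau$ is at most $5\tau$.

The error theorems of Song et al. compare two computations that use the same slopes and intermediate bounds, and they give $O(\rho^L)$ rounding units when $\rho>1$. With the relaxation parameters held fixed in that way, our error is $R_L-r_L$. At full precision this is at most $2\tau$ at every depth. Theorem 6.3 additionally accounts for the change in the parameters.

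**Necessity of the Tolerance.** The Orthogonal Vectors conjecture concerns two lists of $n$ vectors in $\{0,1\}^D$. It states that for every $\xi>0$ there is a $C$ such that, for $D=C\log n$, no randomized $O(n^{2-\xi})$-time algorithm decides whether the lists contain an orthogonal pair. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

**Theorem 6.4.** *Assume this conjecture, and let $a,b\ge0$ with $a+b<2$. No bounded-error algorithm, even in plaintext, returns the sign of the value of some $\gamma$-run in time $L^a\gamma^{-b}\,\mathrm{poly}(d,k,\log(1/\gamma))$.*

The proof is in Appendix C. In particular, the quadratic dependence of plan E's computation on depth is essentially optimal at full precision.

## 7 Conclusion

Private robustness verification can be maliciously secure and provably sound while using a linear number of rounds. With a fixed tolerance on intermediate intervals, its communication is nearly linear in the size of the model.

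Our results are theoretical, and we report no implementation. The constants in plans F and U are large, so their advantage is asymptotic. At fixed $\gamma$, they may also fail to certify an instance that the exact run certifies when its margin lies within the error of Theorem 6.3. We leave open whether near-linear communication is possible at full precision using only a dealer and a pseudorandom generator.

## References

- A. Backurs, P. Indyk, E. Price, I. Razenshteyn, D. Woodruff. Nearly-optimal bounds for sparse recovery in generic norms, with applications to $k$-median sketching. arXiv:1504.01076, 2015.
- R. Bendlin, I. Damgård, C. Orlandi, S. Zakarias. Semi-homomorphic encryption and multiparty computation. EUROCRYPT, 2011.
- O. Ben-Eliezer, R. Jayaram, D. Woodruff, E. Yogev. A framework for adversarially robust streaming algorithms. PODS, 2020.
- J. Bentley, J. Saxe. Decomposable searching problems I. J. Algorithms, 1980.
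- E. Boyle, N. Chandran, N. Gilboa, D. Gupta, Y. Ishai, N. Kumar, M. Rathee. Function secret sharing for mixed-mode and fixed-point secure computation. EUROCRYPT, 2021.
- D. Coppersmith, S. Winograd. Matrix multiplication via arithmetic progressions. J. Symbolic Computation, 1990.
- I. Damgård, V. Pastro, N. Smart, S. Zakarias. Multiparty computation from somewhat homomorphic encryption. CRYPTO, 2012.
- L. de Figueiredo, J. Stolfi. Affine arithmetic: concepts and applications. Numerical Algorithms, 2004.
- K. Gupta, N. Chandran, D. Gupta, J. Katz, R. Sharma. SHARK: actively secure inference using function secret sharing. IEEE S&P, 2025.
- W. Hesse, E. Allender, D. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. JCSS, 2002.
- P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. JACM, 2006.
- Y. Ishai, E. Kushilevitz, R. Ostrovsky, M. Prabhakaran, A. Sahai. Efficient non-interactive secure computation. EUROCRYPT, 2011.
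- P. Li, T. Hastie, K. Church. Nonlinear estimators and tail bounds for dimension reduction in $l_1$ using Cauchy random projections. JMLR, 2007.
- Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. JCSS, 2001.
- G. Singh, T. Gehr, M. Mirman, M. Püschel, M. Vechev. Fast and effective robustness certification. NeurIPS, 2018.
- N. Song, X. Luan, Y. Guo, R. Bie, M. Sun, X. Zhang. Privacy-preserving robustness verification for neural networks. UAI, 2026. arXiv:2607.05251.
- T.-W. Weng et al. Towards fast computation of certified robustness for ReLU networks. ICML, 2018.
- R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. Theoretical Computer Science, 2005.
- E. Wong, F. Schmidt, J. Metzen, J. Z. Kolter. Scaling provable adversarial defenses. NeurIPS, 2018.
- H. Zhang, T.-W. Weng, P.-Y. Chen, C.-J. Hsieh, L. Daniel. Efficient neural network robustness certification with general activation functions. NeurIPS, 2018.
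- Y. Zhong, B. Merbaum, T. Antonopoulos, N. Luo, C. Papamanthou, K. Sotiraki, R. Piskac. Certified but private: scalable zero-knowledge proofs for neural network guarantees. arXiv:2608.17070, 2026.

## Appendix A: Detailed Protocols

### A.1 Secure Gates

Each gate below takes $O(1)$ rounds and computes a fixed function on all field inputs. Every mask is fresh and uniform. Signed numbers are handled by adding a public offset.

**Input.** The dealer shares a mask $a$ and reveals it to the owner of $x$. The owner announces $x+a$.

**Multiplication.** The dealer shares uniform matrices $A,B$ and their product. The parties open $U=X+A$ and $V=Y+B$. They then compute $XY=UV-UB-AV+AB$ locally on shares.

**Comparison.** Identify $\mathbb F_p$ with $[0,p)$. The dealer supplies $[\![a]\!]$ and DCF keys for $a$. The parties open $u=(x+a)\bmod p$. For a public $\theta\in[0,p)$, put $u'=(u-\theta)\bmod p$. Then
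$$\mathbb I[x<\theta]=\mathbb I[u<\theta]+\mathbb I[u'<a]-\mathbb I[u<a].$$
To see this, write $(x-\theta)\bmod p$ both as $x-\theta+p\,\mathbb I[x<\theta]$ and as $u'-a+p\,\mathbb I[u'<a]$, and substitute $x=u-a+p\,\mathbb I[u<a]$.

One opening serves any number of public thresholds. It therefore also serves a table lookup, which is a linear combination of threshold indicators. An absolute value needs one comparison and one product.

**Truncation.** Let $N$ be a public divisor, and open $u$ as above. With a second pair of DCF keys for $a\bmod N$ and a sharing of $\lfloor a/N\rfloor$, the parties locally obtain, for $j\in\{0,1\}$,
$$y_j=\lfloor(u+jp)/N\rfloor-\lfloor a/N\rfloor-\mathbb I[(u+jp)\bmod N<a\bmod N].$$
Then $\lfloor x/N\rfloor=y_0+\mathbb I[u<a](y_1-y_0)$.

**Slopes.** Parallel truncations give the bits of a word. Integer addition, multiplication, comparison and division have uniform threshold circuits of constant depth and polynomial size (Hesse et al., 2002). A threshold gate is a comparison applied to a local sum. Hence (3) takes $O(1)$ rounds and $w^{O(1)}$ openings.

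**Estimator.** One opening per entry gives $\mathbb I[|y_j|>\theta]$ for all $O(w)$ powers of two in range. The counts are local sums. Compare each count with $m/2$. Since the counts are monotone in $\theta$, consecutive differences of the resulting bits select the required threshold and count. A table lookup and a product complete the estimate. The total is $m+O(w)$ openings.

### A.2 Sampling

There are at most $LdM$ Cauchy entries. Put $\Lambda=2^{s+1}LdM$. Since $\Pr[|C|>\Lambda]\le1/\Lambda$, all entries have magnitude at most $\Lambda$, except with probability $2^{-s-1}$.

Write $C=\tan(\pi(U-\frac12))$ with $U$ uniform in $[0,1]$. From $O(w)$ leading bits of $U$, one can compute in time $w^{O(1)}$ a multiple $\tilde C$ of $\beta$, clipped to $[-\Lambda-1,\Lambda+1]$, such that $|\tilde C-C|\le\beta$ whenever $|C|\le\Lambda$. The dealer supplies $[\![\tilde C]\!]$.

## Appendix B: Detailed Analysis

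### B.1 Security Proof

*Proof of Theorem 6.1(1).* Let $P_c$ be corrupted and $P_h$ honest. The *prescribed* shares of $P_c$ are those obtained by following the protocol from its dealer material and the public values. Apart from its masked inputs, every message of $P_c$ is prescribed.

**Hybrid Definitions.**

- $\mathbf H_0$ is the real execution.
- $\mathbf H_1$ is the same, except that $P_h$ aborts in the first round containing a message that differs from the prescribed one.
- $\mathbf H_2$ is $\mathbf H_1$ with the DCF keys of $P_c$ replaced by simulated keys, and with the honest messages computed as in (4) below.

**Indistinguishability of Adjacent Hybrids.** Before the first deviation, all sharings are correct. When $y$ is opened to $P_c$, the honest message is therefore
$$(y-y_c,\ \Delta_cy-t_c),\tag{4}$$
where $y_c$ and $t_c$ are the prescribed shares of $y$ and $\Delta_cy$. Thus $\mathbf H_1$ can be generated from the true wire values, the masks and the material of $P_c$, without the keys of $P_h$. Replacing the keys of $P_c$ one at a time shows that $\mathbf H_1$ and $\mathbf H_2$ are computationally indistinguishable. This remains true for a distinguisher that is given $\Delta_h$, because DCF security holds for every fixed threshold and payload.

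Suppose the first altered message differs from the prescribed one by $(e,e')\ne(0,0)$. It passes the real check only if $e'=\Delta_he$. Call this event $\mathsf{Bad}$. The hybrids $\mathbf H_0$ and $\mathbf H_1$ agree outside $\mathsf{Bad}$. In $\mathbf H_2$ the adversary's view is independent of $\Delta_h$, so $\mathsf{Bad}$ has probability at most $1/p\le2^{-s}$. In $\mathbf H_1$ its probability is larger by at most a negligible amount.

**Simulation.** In $\mathbf H_2$, the material of $P_c$ is independent of the sketch coins and of all masks except its own input masks. Each honest input, and each value opened before the output, is hidden by a mask that has not been used before. These masked values are therefore independent and uniform, even given the honest input and the sketch coins.

The simulator generates the material of $P_c$ as in $\mathbf H_2$. It extracts the corrupted input by subtracting the input masks, samples all other masked values uniformly, and sends the messages (4). It aborts on any deviation. If $c=1$, it uses the answer of $\mathcal F_{\rm sweep}$ as $y$ in the final opening. If $c=0$, it allows delivery exactly when there was no deviation.

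Every gate computes a fixed function, so the output depends only on the inputs and the sketch coins. The simulation is therefore distributed exactly as $\mathbf H_2$. ∎

### B.2 Complexity Analysis

*Proof of Theorem 6.1(2).* Sharing and checking the inputs takes $O(Ld^2)$ openings, all in $O(1)$ rounds. In each layer, step (a) opens $O(d^2+dM)$ words. Steps (b) and (e) open $O(dM)+d\,w^{O(1)}$ words, because at most $1+\log_2L$ sketches are read. Steps (c) and (d) open $d\,w^{O(1)}$ words. Each step takes $O(1)$ rounds. The secret flags are summed and tested once at the end.

Each opened word costs $O(w)$ bits and at most two pairs of DCF keys. The triples and Cauchy samples add $O(d^2+dM)$ shared words per layer. Apart from the matrix product in step (a), the local work per layer is $\tilde O(d^2+dM)$. ∎

*Proof of Corollary 6.2.* The first claim follows by substituting $M=\tilde O(n)$.

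For the second, split each matrix product into $\tilde O((d/n)^2)$ products of $n\times n$ blocks. Each takes $O(n^{2.38})$ field operations (Coppersmith and Winograd, 1990). Algorithm 1, including the sampler, then has a Boolean circuit of size $\tilde O(Ld^2n^{0.38})$. We take its coins to be the XOR of random strings input by the two parties, so they are uniform and hidden whenever one party is honest.

Ishai et al. (2011) show that, given a pseudorandom generator, a circuit of size $N$ with output to one party can be evaluated with malicious security in the oblivious-transfer hybrid model, in constant rounds and at cost $N\,\mathrm{poly}(\lambda,\log N)$. Applying this to our circuit completes the proof. ∎

### B.3 Soundness

We first analyze Algorithm 1 over the rationals, with no limit on word length.

**Lemma B.1.** *In a $\gamma$-run, $\alpha z\le\mathrm{ReLU}(z)\le\alpha z+2\mu$ on $[c-R,c+R]$. Consequently $\hat f\le f_{\min}$.*

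*Proof.* The lower inequality holds because $\alpha\in[0,1]$. If $\alpha\ne\alpha^*$, then $|c|<R$, so $|z|\le2R$ and $|(\alpha-\alpha^*)z|\le2\tau$. Thus in all cases
$$\mathrm{ReLU}(z)\le\alpha^*z+2\mu^*\le\alpha z+2\tau+2\mu^*\le\alpha z+2\mu.$$

Now fix $x$ in the input ball, and choose $\eta_0$ with $h_0=x$. Suppose the symbols chosen so far make $z_l$ equal to the true pre-activation. Each coordinate then lies in $[c-r,c+r]\subseteq[c-R,c+R]$. By the two inequalities, some $\eta_l\in[-1,1]^{d_l}$ makes $h_l$ equal to the true activation. By induction, $f(x)\ge c_L-r_L\ge\hat f$. ∎

Define the ideal sketch at layer $l$ by
$$Y_l^q=\sum_{t\in I_q,\ t<l}A_{l,t}\,\mathrm{diag}(\mu_t)\,C_t^q,$$
using the parameters that the algorithm actually computes.

**Lemma B.2 (Rounding).** *If $|\tilde C-C|\le\beta$ entrywise, then at layer $l$ every entry in row $i$ of $S^q-Y_l^q$ has magnitude at most $2\beta r_{l,i}$.*

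*Proof.* Unrolling steps (a) and (e) gives $S^q-Y_l^q=\sum_{t<l}A_{l,t}E_t$, where $E_t$ is the error introduced at layer $t$. In row $j$ of $E_t$, replacing $C$ by $\tilde C$ contributes at most $\beta\mu_{t,j}$ per entry. Truncation occurs only for $t\ge1$, and it contributes at most $\beta\tau\le\beta\mu_{t,j}$. The claim follows from (1). ∎

Call $y\in\mathbb R^m$ *typical for scale $a\ge0$* if
$$\Big|\tfrac1m\#\{j:|y_j|>\theta\}-\tfrac2\pi\arctan(a/\theta)\Big|\le\delta\quad\text{for all }\theta>0.$$

**Lemma B.3 (Adaptivity).** *In plans F and U, the following holds with probability at least $1-2^{-s-1}$. Whenever sketch $q$ is read at layer $l$, each row $i$ of $Y_l^q$ is typical for the scale*
$$r_{l,i}^q=\sum_{t\in I_q}\sum_j|(A_{l,t})_{ij}|\,\mu_{t,j}.$$

*Proof.* We use uniform convergence (Li et al., 2001). For a class of sets of VC dimension $V$, a sample of $O((V+\log(1/\xi))/\delta^2)$ independent points estimates the probabilities of all its sets to within $\delta$, except with probability $\xi$.

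Fix $q$, and condition on the coins of all sketches $q'<q$. These are the only sketches read before layer $q$. The conditioning therefore fixes whether layer $q$ is reached, together with all $\alpha_t,\mu_t$ for $t<q$. It leaves the distribution of $C^q$ unchanged.

If layer $q$ is reached, the columns of $Y_q^q$ are independent copies of a random vector $Y\in\mathbb R^{d_q}$. For each fixed $v$, the variable $v^\top Y$ is Cauchy with scale
$$a(v)=\sum_{t\in I_q}\|v^\top A_{q,t}\,\mathrm{diag}(\mu_t)\|_1,$$
so $\Pr[|v^\top Y|>\theta]=\frac2\pi\arctan(a(v)/\theta)$.

In plan F, only the coordinate directions are read. For each of them, the sets $\{y:|v^\top y|>\theta\}$ are nested and have VC dimension at most one. Take $\xi=2^{-s-1}/(Ld)$ and a union bound over rows and sketches.

In plan U, consider these sets for all $v$ and all $\theta>0$. Each is a union of two halfspaces, so the class has VC dimension $O(d)$. Take $\xi=2^{-s-1}/L$. Except with this probability, $v^\top Y_q^q$ is typical for $a(v)$ simultaneously for every $v$.

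For $l\in J_q$ and $t\in I_q$, we have $A_{l,t}=PA_{q,t}$. Here $P=W_lD_{l-1}\cdots W_{q+1}D_q$ if $l>q$, and $P$ is the identity if $l=q$. The matrix $P$ may depend on $C^q$, but it does not depend on $t$. Let $v^\top$ be its $i$th row. Then row $i$ of $Y_l^q$ equals $v^\top Y_q^q$, and $a(v)=r_{l,i}^q$. A union bound over $q$ completes the proof. ∎

**Lemma B.4 (Estimation).** *If $y$ is typical for scale $a$ and $\|\tilde y-y\|_\infty\le\nu$, then*
$$|\mathsf{Est}(\tilde y)-a|\le32\delta a+2\nu+\beta\tau.$$

*Proof.* A threshold above $2a+\nu$ is exceeded by at most a fraction $\frac2\pi\arctan\frac12+\delta<\frac12$ of the $|\tilde y_j|$. The selected threshold therefore satisfies $\theta\le\beta\tau+4a+2\nu$.

Put $\psi=\pi\varphi/2\in[0,\pi/4]$. Since $|y_j|>\theta+\nu$ implies $|\tilde y_j|>\theta$,
$$\arctan\frac a{\theta+\nu}\le\psi+\frac{\pi\delta}2.$$
The tangent is 4-Lipschitz on $[-\pi/3,\pi/3]$. Hence
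$$a\le(\theta+\nu)(\tan\psi+7\delta)\le\theta\tan\psi+\nu+7\delta(\theta+\nu).$$

If $\theta>\nu$, the same argument at $\theta-\nu$ gives $(\theta-\nu)(\tan\psi-7\delta)\le a$, and so $\theta\tan\psi\le a+\nu+7\delta\theta$. If $\theta\le\nu$, this last inequality is immediate.

Rounding the table adds at most $\delta\theta$. The total error is thus at most
$$\nu+8\delta(\theta+\nu)\le\nu+8\delta(\beta\tau+4a+3\nu),$$
and $\delta\le1/24$ gives the claim. ∎

*Proof of Theorem 6.1(3).* In plans F and U, assume the event of Lemma B.3, and assume that all Cauchy entries have magnitude at most $\Lambda$. Both hold with probability at least $1-2^{-s}$.

At each neuron at most $L$ sketches are read, and their scales sum to $r$ by the partition property. Lemmas B.2 and B.4 give
$$|\hat r-r|\le32\delta r+L(4\beta r+\beta\tau)\le\tfrac14(\gamma r+\tau).$$
In plan E, the ideal row has $\ell_1$ norm $r$ and at most $Ld$ entries. Lemma B.2 gives $|\hat r-r|\le2\beta Ld\,r$, so the same bound holds with certainty.

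Since $0<\gamma\le1$, we have $(1+\frac\gamma2)(1-\frac\gamma4)\ge1$ and $(1+\frac\gamma2)(1+\frac\gamma4)\le1+\gamma$. It follows that
$$r+\tau/8\le R\le(1+\gamma)r+7\tau/8.$$
Together with (3), this shows that the algorithm follows a $\gamma$-run. Lemma B.1 gives soundness.

It remains to justify the word length. Every stored number has $O(w)$ fractional bits, because $c^+$ and $T^q$ return to fixed grids at each layer. Suppose no overflow was reported before layer $l$. For $l\ge2$,
$$r_{l,i}\le\sum_j|(W_l)_{ij}|(r_{l-1,j}+\mu_{l-1,j})\le2^{O(w)},$$
and likewise $|c_{l,i}|\le2^{O(w)}$. For $l=1$, the input check gives the same bounds. By Lemma B.2, sketch entries in row $i$ have magnitude at most $(\Lambda+1)r_{l,i}$. The selected thresholds are at most $2^{O(w)}$ by the proof of Lemma B.4.

All of these exponents are $O(k+s+\log(Ld/\gamma))$ with absolute constants. For a large enough constant in the definition of $w$, the field computation therefore agrees with the rational one up to and including the first reported overflow. Any later values are discarded. ∎

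### B.4 Error Analysis

For an affine form $z$ with center $c$ and coefficient vector $g$, put $\|z\|=|c|+\|g\|_1=|c|+r$. Let $\eta$ be a symbol not occurring in $z$, and define the exact transformer
$$\Phi(z)=\alpha^*(c,r)\,z+\mu^*(c,r)(1+\eta).$$

**Lemma B.5.** *Suppose a neuron of a $\gamma$-run has input form $z$, radius $r$ and output form $h$. For every form $z'$ in the earlier symbols,*
$$\|h-\Phi(z')\|\le2\|z-z'\|+2\gamma r+8\tau.$$

*Proof.* We first show that $\Phi$ is 2-Lipschitz. It is continuous. A line segment splits into finitely many pieces on which $r$ is linear and one of $c\ge r$, $c\le-r$ or $|c|<r$ holds. In the first two cases, $\Phi$ is the identity or zero.

In the third case, put $t=c/r$. Then $\alpha^*=(1+t)/2$, $\mu^*=r(1-t^2)/4$, and the new center is $r(\alpha^*)^2$. Along the segment, the new center, the vector $\alpha^*g$, and the new coefficient $\mu^*$ have respective derivatives
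$$\alpha^*\dot c+\tfrac{1-t^2}4\dot r,\qquad \alpha^*\dot g+\tfrac{\dot c-t\dot r}{2r}\,g,\qquad \tfrac{1+t^2}4\dot r-\tfrac t2\dot c.$$
Since $|\dot r|\le\|\dot g\|_1$, their norms sum to at most
$$\big(\alpha^*+\tfrac12+\tfrac{|t|}2\big)\big(|\dot c|+\|\dot g\|_1\big)\le2\|\dot z\|.$$

Next, let $u$ increase from $r$ to $R$ in the form $\alpha^*(c,u)z+\mu^*(c,u)(1+\eta)$. Its derivative vanishes when $|c|>u$. Otherwise the derivative has norm at most $\frac{|c|}{2u^2}(|c|+r)+1\le2$. The total change is at most $2(R-r)\le2\gamma r+2\tau$.

Finally, rounding $\alpha$ changes the form by at most $2\tau$, and increasing $\mu$ changes it by at most $4\tau$. Hence $\|h-\Phi(z)\|\le2\gamma r+8\tau$, and the lemma follows. ∎

*Proof of Theorem 6.3.* Write $e=\|z-z^\circ\|$ at a neuron, and let $e_l$ be its maximum over layer $l$. We have $e_1=0$ and
$$|\hat f-f^\circ|\le e_L+\gamma r_L+\tau.\tag{5}$$
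Lemma B.5 gives $e_{l+1}\le2\rho(e_l+\gamma r_{\max}+4\tau)$. Summing this recurrence and applying (5) proves the first bound.

For the second bound, define the defect $\chi_t=h_t-h_t^\circ-D_t^\circ(z_t-z_t^\circ)$. Then
$$z_l-z_l^\circ=\sum_{1\le t<l}A^\circ_{l,t}\chi_t.\tag{6}$$
Put $E_l=(13\kappa)^{l-1}\gamma$, so that $\gamma\le E_l\le1/13$ for $l\le L$. We show by induction that $e\le E_l\bar r$ throughout layer $l$. This is clear for $l=1$. For $l>1$, let $E=E_{l-1}$ and consider any earlier neuron.

Suppose $|c^\circ|<2\bar r$. Lemma B.5 and $r\le r^\circ+e$ give
$$\|\chi\|\le5e+2\gamma r^\circ+8\tau\le13E\bar r=13E\omega.$$

Suppose instead that $|c^\circ|\ge2\bar r$. Then $c$ has the sign of $c^\circ$, and
$$R\le\big((\tfrac{14}{13})^2+\tfrac1{13}\big)\bar r<\big(2-\tfrac1{13}\big)\bar r\le|c|.$$
Both runs treat the neuron as stable and use the same slope. Hence $\|\chi\|=2\mu\le4\tau\le13E\omega$.

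By (6) and the definition of $\kappa$, we obtain $e\le13\kappa E\bar r=E_l\bar r$ in layer $l$. Finally, (5) gives
$$|\hat f-f^\circ|\le2e_L+\gamma\bar r_L\le3E_L\bar r_L\le(13\kappa)^L(\gamma r_L^\circ+\tau).\qquad∎$$

## Appendix C: Necessity of the Tolerance

*Proof of Theorem 6.4.* Let $u_1,\dots,u_n$ and $v_1,\dots,v_n$ lie in $\{0,1\}^D$, where $D=O(\log n)$. Put $g_{ij}=2\langle v_i,u_j\rangle-1$, and let $o_i$ be the number of $j$ with $\langle v_i,u_j\rangle=0$. Then $\sum_j(|g_{ij}|-g_{ij})=2o_i$.

**Construction.** The network has a scalar input $x$, with $x_0=0$ and $\epsilon=1$. It carries registers for $x$, for a vector $V\in\mathbb R^{D+1}$, and for a scalar $y$. The last two start at zero. A register passes through a ReLU by adding a large bias $H$, which the next affine map subtracts.

Layer $j\le n$ has two further neurons, $\mathrm{ReLU}(x)$ and $\mathrm{ReLU}(-x)$. The next affine map adds $\zeta_j\,(u_j,1)$ to $V$, where
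$$\zeta_j=2\,\mathrm{ReLU}(x)+2\,\mathrm{ReLU}(-x)-1.$$
Layer $n+i$ has a test neuron with pre-activation
$$\langle(2v_i,-1),V\rangle-\sum_jg_{ij}-1,$$
whose activation is added to $y$. The output is $\frac12-y$.

The depth is $2n+1$ and the width is $O(D)$. The sums $\sum_jg_{ij}$ can be computed from $\sum_ju_j$, so the construction takes $n\,\mathrm{polylog}(n)$ time.

**Analysis.** Choose $\gamma$ and $n\tau$ of order $1/(nD)$, with sufficiently small constants. By induction over the layers, all carried forms have norm polynomial in $n$. Some polynomial $H$ therefore keeps every register at slope 1 in every $\gamma$-run. Decreasing $\tau$ if necessary, the inputs are well formed with $k=O(\log n)$.

Each passage through a layer changes a register's form by at most $4\tau$. By Lemma B.5, the form of $\zeta_j$ is within $O(\gamma+n\tau)$ of $(\eta_j+\eta_j')/2$, where $\eta_j$ and $\eta_j'$ are the symbols of its two neurons. The $i$th test form is therefore within $O(nD(\gamma+n\tau))$ of
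$$\sum_jg_{ij}\frac{\eta_j+\eta_j'}2-\sum_jg_{ij}-1.$$
This form has maximum $2o_i-1$ and radius $O(nD)$. With our choice of constants, both $c+r$ and $c+R$ at the test neuron lie within $1/8$ of $2o_i-1$.

If every $o_i$ is zero, all test neurons have $\alpha=0$ and $\mu\le2\tau$. The value of the run is then at least $\frac12-O(n\tau)>0$.

If some $o_i\ge1$, choose the symbols that maximize the $i$th test form. Set the test neurons' own symbols to 1, which is possible because they occur in no test form. By Lemma B.1, every test neuron's output form is then nonnegative, and the $i$th is at least $7/8$. The value of the run is at most $\frac12-\frac78+O(n\tau)<0$.

The sign of any $\gamma$-run therefore decides the Orthogonal Vectors instance. An algorithm with the stated running time would do so in time $(n+n^{a+b})\,\mathrm{polylog}(n)$, contradicting the conjecture. ∎
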